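# Memory Requirements of Exact Stationary Federated Methods with Overlapping Client Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal federated methods such as FedSplit remove the bias of local training by storing one model-sized vector per client. We ask whether clients that can communicate often can save this memory by joining several groups in each cycle. Let $\tau$ be the least number of groups that cover the $M$ clients, and let $\tau^*$ be its fractional relaxation. We prove two lower bounds for methods that repeat one cycle of arbitrary finite length, in which groups may solve joint local problems.

First, suppose a method has fixed linear updates, uses group solves and gradients, and is stable and exact on all strongly convex quadratics in all dimensions. Then it carries at least $\tau^*-1$ vectors between cycles. Second, suppose a method uses only proximal solves with locally Lipschitz queries, and its fixed points exist and are exact for smooth strongly convex losses in dimension $d$. Then it carries at least $(\tau-1)d$ real numbers.

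For $\tau\ge2$, a known splitting needs $\tau-1$ vectors. With groups of at most $s<M$ clients, the least memory in both models is therefore $\lceil M/s\rceil-1$ vectors, and disjoint groups attain it. The case $s=1$ extends the minimal lifting theorem of Malitsky and Tam to methods that evaluate each resolvent any number of times.

# Chapter 1: Introduction

In cyclic federated learning (FL), a server activates groups of clients in a fixed order. Agrawal [1] proposed placing well-connected clients in several groups and studied the effect on federated averaging. The convergence bound given there contains an error term that depends on the groups and persists at a fixed step size.

Such errors can be removed in two familiar ways. A method can accumulate gradients at a common point, which takes little memory but requires a step size adapted to the curvature. Alternatively, it can use proximal solves with per-client correction vectors. Such a method can converge whatever the curvature, but its memory grows with the population.

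## 1.1 Motivation

Per-client state is costly in a large population of devices, so it is natural to try to replace it by communication. A client that is active many times in a cycle might recompute its correction instead of storing it. A client shared by two groups might pass information from one to the other.

This idea works for scalar quadratics, where a longer cycle reduces the memory to one vector (Chapter 5). The known lower bounds that grow with the population do not exclude it in general, because they assume that each client is used once per cycle.

## 1.2 Contribution

We consider methods that repeat the same cycle and ask two questions. (Q1) Can repeated participation, or overlap between groups, reduce the memory needed for exactness? (Q2) How much memory does the data splitting of [1] cost?

For (Q1) we prove the following.

- A method with fixed linear updates that is stable and exact on all strongly convex quadratics, in all dimensions, stores at least $\tau^*-1$ vectors. It may use any number of gradients and group solves (Theorem 1). The bound extends to independently sampled participation (Corollary 1).
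- A method that uses only proximal solves with locally Lipschitz queries, and has exact fixed points on smooth strongly convex losses, stores at least $(\tau-1)d$ numbers (Theorem 2). This is sharp for every family of groups with $\tau\ge2$.

For (Q2), each data shard counts as a separate client in both theorems. When clients solve their own local problems, every additional shard costs exactly one vector.

These results concern exactness and stability. They do not bound convergence rates or the accuracy of biased methods.

# Chapter 2: Related Work

Cho et al. [2] analyzed federated averaging with disjoint cyclic groups, and Agrawal [1] added overlap and data splitting. Pathak and Wainwright [4] showed that the fixed points of FedProx [3] need not be minimizers, and they proposed FedSplit, which keeps a vector for each client.

The closest work is on *lifting*, the number of vectors in the state of an operator splitting. Ryu [5] proved that one vector is insufficient for three resolvents, even with repeated evaluations. Malitsky and Tam [6] proved that $n$ operators need $n-1$ vectors if the method is *frugal*, meaning that it evaluates each resolvent once. They gave a matching algorithm and left the non-frugal case open. Later bounds with forward evaluations [7] and for primal-dual methods (see [8]) also assume frugality. A related difficulty is familiar for alternating direction methods, whose stability for three or more operators is usually proved under commutativity or with an enlarged state [9, 10].

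Our proofs borrow several tools. The state-space description is standard [11]. Lemmas 1 and 4 are in the spirit of the theory of singular loci of linear pencils [12]. Lemma 2 adapts Langton's semistable reduction [13]. The perturbation in Lemma 5 follows the idea of [5], and Lemma 6 is an elementary form of multijet transversality [15].

# Chapter 3: Methodology

## 3.1 Problem Formulation

Client $m\in[M]$ has a differentiable, strongly convex loss $F_m:\mathbb R^d\to\mathbb R$. The goal is the minimizer $w^*$ of $F=\frac1M\sum_mF_m$.

The groups $\sigma(1),\dots,\sigma(K)$ cover $[M]$ and may overlap. Let $\tau$ be the least number of groups that cover $[M]$, and put

$$\tau^*=\max\Big\{\sum_m p_m:\ p\ge0,\ \sum_{m\in\sigma(k)}p_m\le1\ \text{ for all }k\Big\}.\tag{3.1}$$

By linear programming duality, $\tau^*$ is the fractional covering number. If every group has at most $s$ clients, then $M/s\le\tau^*\le\tau$.

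A method accesses the losses through two kinds of call.

(i) A *gradient call* to client $m$ with input $y$ returns $\nabla F_m(y)$.

(ii) A *solve* with input $y$ returns the solution $x$ of

$$\alpha x+\sum_m c_m\nabla F_m(x)=y.\tag{3.2}$$

Here $\alpha\ge0$, and the weight vector $c\ge0$ is nonzero and supported in one group. For $\alpha>0$ this is a proximal step, and for $\alpha=0$ it is exact minimization of a tilted loss.

Allowing joint solves makes the lower bounds stronger. If each active client only solves its own problem, as in FedProx, the relevant groups are the singletons and $\tau=\tau^*=M$.

A *cycle* starts from a state $z$, makes finitely many calls, and produces a new state $z^+$ and an output $w$. It may use each group any number of times. A method repeats one cycle. Its *memory* is the size of $z$, counted over the server and the clients together. Storage within a cycle is free.

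## 3.2 A Reference Method

Let $\tau\ge2$. Choose $\tau$ covering groups and assign each client to one of them that contains it. Let $f_k$ be the sum of the losses assigned to the $k$-th chosen group.

**Algorithm 1** (one cycle of Malitsky–Tam splitting, with state $z_1,\dots,z_{\tau-1}$)

1. Set $x_1=\operatorname{prox}_{f_1}(z_1)$.
2. For $1<k<\tau$, set $x_k=\operatorname{prox}_{f_k}(z_k-z_{k-1}+x_{k-1})$.
3. Set $x_\tau=\operatorname{prox}_{f_\tau}(x_1+x_{\tau-1}-z_{\tau-1})$.
4. For $k<\tau$, set $z_k^+=z_k+\frac12(x_{k+1}-x_k)$. Output $x_1$.

By [6], the states converge to a fixed point from every starting point, and every fixed point has output $w^*$. Algorithm 1 therefore satisfies Assumptions 1–4 below with $\tau-1$ vectors.

# Chapter 4: Theoretical Analysis of Memory Requirements

## 4.1 Lower Bound for Linear Methods

**Assumption 1.** *The state consists of $q$ vectors in $\mathbb R^d$. The cycle is a fixed list of gradient calls and solves. Each input, each new state vector and the output is a linear combination of the state vectors and the earlier responses. All coefficients, including those in (3.2), are independent of the losses and of $d$.*

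**Assumption 2.** *In every dimension $d$, and for all quadratic losses with Hessians $\nabla^2F_m\succ I$:*

*(a) from every initial state, the states remain bounded;*

*(b) from the zero state, the outputs converge to $w^*$.*

No uniformity over instances is required. Assumption 1 allows local gradient steps, momentum, extrapolation and control variates.

**Theorem 1.** *Under Assumptions 1 and 2, $q\ge\tau^*-1$.*

We first encode the method by a determinant. Write $\nabla F_m(w)=(I+A_m)w+b_m$ with $A_m\succ0$. Scale each solve so that $\alpha+\sum_mc_m=1$. It then reads
$$x=y-\sum_mc_m(A_mx+b_m).$$

Introduce one *port* for each gradient call, and one for each client with positive weight in each solve. Port $j$ has a client label $m(j)$, an evaluation point $x_j$, and a value $g_j=A_{m(j)}x_j+b_{m(j)}$. There are fixed real matrices $B,L,E,G$ such that

$$x=Bz+Lg,\qquad z^+=Ez+Gg,\tag{4.1}$$

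and the output is linear in $(z,g)$. The matrix $L$ is block lower triangular. Its diagonal block is $0$ for a gradient call and $-\mathbf 1c^\top$ for a solve. Let $r_m$ be the number of solves in which client $m$ has positive weight.

For a matrix $Q$ with columns labelled by clients, let $\Pi_m$ be the coordinate projection onto label $m$. For a tuple $X=(X_1,\dots,X_M)$ of complex $d\times d$ matrices, put
$$Q[X]=\sum_mQ\Pi_m\otimes X_m.$$
Define the polynomial

$$\Delta(\lambda,X)=\det\begin{pmatrix}(\lambda I-E)\otimes I&-G[X]\\-B\otimes I&I-L[X]\end{pmatrix}.$$

Its degree in $\lambda$ is at most $qd$. The coefficient of $\lambda^{qd}$ is

$$\Lambda(X)=\det(I-L[X])=\prod_{\text{solves}}\det\Big(I+\sum_mc_mX_m\Big).\tag{4.2}$$

With $H=L+B(\lambda I-E)^{-1}G$, one Schur complement gives

$$\Delta(\lambda,X)=\det(\lambda I-E)^d\,\det(I-H[X]).\tag{4.3}$$

The other shows that $\Delta(\lambda,A)/\Lambda(A)$ is the characteristic polynomial of the linear part of $z\mapsto z^+$. By Assumption 2(a), its roots lie in the closed unit disc. Hence

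$$|\Delta(\lambda,A)|\le(1+|\lambda|)^{qd}\Lambda(A)\quad\text{whenever all }A_m\succ0.\tag{4.4}$$

The proof uses four lemmas, which hold under Assumptions 1 and 2 and are proved in the Appendix. The first uses stability to remove the ports contributed by gradient calls.

**Lemma 1.** *There is a square matrix $\bar H$ over $\mathbb C(\lambda)$, with $n_m\le r_m$ columns labelled $m$, such that (4.3) holds with $\bar H$ in place of $H$ for all $d$ and $X$.*

Put $n=\sum_mn_m$. From now on, $m(j)$ is the label of column $j$ of $\bar H$.

**Lemma 2.** *There are $n\times n$ matrices $P,Q$ with these column labels and a scalar $\kappa\ne0$, all rational in $\lambda$ and regular at $\lambda=1$, such that*

$$\Delta(\lambda,X)=\kappa^d\det(P\otimes I+Q[X])\quad\text{for all }d\text{ and }X.\tag{4.5}$$

*Moreover, there is an integer $d_0\ge1$ such that*
$$\Delta_1(X):=\det\big(P(1)\otimes I+Q(1)[X]\big)$$
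*is a nonzero polynomial whenever $d_0$ divides $d$.*

The other two lemmas use exactness to force a large kernel at $\lambda=1$.

**Lemma 3.** *If $d_0$ divides $d$, then $\Delta_1$ vanishes on*
$$\mathcal Z=\Big\{X:\det\sum_m(I+X_m)=0\Big\}.$$

**Lemma 4.** *Let $V_1,\dots,V_M\subseteq\mathbb R^h$ be subspaces of dimensions $v_1,\dots,v_M$. Consider the square system*

$$\sum_{j=1}^n\big(P_{ij}(\lambda)\xi_j+Q_{ij}(\lambda)\eta_j\big)=0\qquad(i\in[n]),\tag{4.6}$$

*where $\xi_j$ and $\eta_j$ lie in the complexifications of $V_{m(j)}^\perp$ and $V_{m(j)}$. At $\lambda=1$, its solution space has dimension at least $\sum_mv_m-h$.*

**Proof of Theorem 1.** Take a rational optimal solution $p_m=v_m/h$ of (3.1), with integers $v_m$ and $h$. Then $\sum_mv_m=\tau^*h$, and $\sum_{m\in\sigma(k)}v_m\le h$ for each $k$. Choose subspaces $V_m\subseteq\mathbb R^h$ of dimensions $v_m$ in general position, so that those of any one group are linearly independent. Let $W_m$ be the orthogonal projection onto $V_m$. We compute the degree in $t$ of $\Delta(\lambda,tW)$ in two ways.

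For each solve, $\sum_mc_mW_m$ is positive semidefinite of rank $\sum_{m:c_m>0}v_m$. By (4.2), $\Lambda(tW)$ has degree $\sum_mr_mv_m$. Since $\Lambda$ is a coefficient of $\Delta$, the degree of $\Delta(\lambda,tW)$ is at least $\sum_mr_mv_m$.

Now use (4.5). In column block $j$, choose an orthonormal basis adapted to $V_{m(j)}^\perp\oplus V_{m(j)}$. The columns of $P\otimes I+Q[tW]$ become

$$Pe_j\otimes\xi\quad(\xi\in V_{m(j)}^\perp),\qquad(P+tQ)e_j\otimes\eta\quad(\eta\in V_{m(j)}).$$

There are $\sum_mn_mv_m$ columns of the second kind. The degree is thus at most $\sum_mn_mv_m$, which is at most $\sum_mr_mv_m$ by Lemma 1.

The two bounds coincide, so the leading coefficient in $t$ is

$$\chi(\lambda)=\pm\kappa(\lambda)^h\det\mathcal M(\lambda),$$

where $\mathcal M$ is the matrix of (4.6). As a leading coefficient of $\Delta(\lambda,tW)$, the function $\chi$ is a nonzero polynomial of degree at most $qh$.

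Choose a constant basis that contains a basis of $\ker\mathcal M(1)$. The corresponding columns of $\mathcal M$ are divisible by $\lambda-1$, and $\kappa$ is regular at $1$. By Lemma 4, $\chi$ vanishes at $1$ to order at least $(\tau^*-1)h$. Therefore $qh\ge(\tau^*-1)h$. ∎

Because the cycle length is unrestricted, the theorem also covers client sampling.

**Corollary 1.** *Suppose each cycle is drawn independently from a fixed distribution on finitely many cycles that satisfy Assumption 1 with the same $q$. If Assumption 2 holds for the expected states and expected outputs, then $q\ge\tau^*-1$.*

**Proof.** On quadratics, every cycle is affine in the state. The expectations therefore follow the deterministic cycle that runs all the possible cycles from the same state and averages their results. Apply Theorem 1 to that cycle. ∎

## 4.2 Lower Bound for Nonlinear Proximal Methods

Without gradient calls, we can allow nonlinear updates, fix the dimension and drop stability. Fix $d\ge1$ and $\delta\in(0,1)$.

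**Assumption 3.** *The state is $z\in\mathbb R^D$. The cycle consists of $N$ proximal solves. Solve $k$ has a fixed nonzero weight vector $c_k\ge0$, supported in a group, and returns the solution $x_k$ of*
$$x_k+\gamma_k\sum_mc_{k,m}\nabla F_m(x_k)=y_k.\tag{4.7}$$
*Here $y_k$ and $\gamma_k>0$ are locally Lipschitz functions of $(z,x_1,\dots,x_{k-1})$. The new state and the output are arbitrary functions of $(z,x_1,\dots,x_N)$. None of these functions depends on the losses.*

**Assumption 4.** *For all $C^\infty$ losses with $\sup_w\|\nabla^2F_m(w)-I\|<\delta$, the cycle has a fixed point, and every fixed point has output $w^*$.*

**Theorem 2.** *Under Assumptions 3 and 4, $D\ge(\tau-1)d$.*

Call a state $z$ a *consensus state* if, in the cycle started from $z$, some set of solves returns a common point and the supports of their weight vectors cover $[M]$. The next two lemmas are also proved in the Appendix.

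**Lemma 5.** *Under Assumptions 3 and 4, every fixed point for losses in the class of Assumption 4 is a consensus state.*

**Lemma 6.** *Under Assumption 3, if $D<(\tau-1)d$, then some losses in that class admit no consensus state.*

**Proof of Theorem 2.** Suppose $D<(\tau-1)d$ and take the losses from Lemma 6. Assumption 4 gives a fixed point. By Lemma 5 it is a consensus state, a contradiction. ∎

**Corollary 2 (minimal lifting without frugality).** *Let $\mathcal H\ne\{0\}$ be a real Hilbert space. Let $T:\mathcal H^q\to\mathcal H^q$ and $S:\mathcal H^q\to\mathcal H$ be computed by a fixed finite sequence of linear combinations and resolvents of $M$ maximal monotone operators, with any positive step sizes and any repetitions. Suppose that, whenever the sum of the operators has a zero, $T$ has a fixed point and $S$ maps every fixed point to a zero. Then $q\ge M-1$.*

**Proof.** Write $\mathcal H=\mathbb R\oplus\mathcal H'$ and use the operators $F_m'\oplus I$. The computation splits between the two summands, and $0$ is a fixed point on the second. The scalar method thus satisfies Assumptions 3 and 4 with $d=1$, $D=q$ and singleton groups. ∎

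The same lemmas limit how much memory can be moved to the server.

**Corollary 3.** *Suppose a deterministic cycle has $K$ rounds, each with one broadcast vector in $\mathbb R^d$. Each client accesses its own loss only through a fixed number of proximal solves. Their inputs and step sizes are locally Lipschitz functions of its stored numbers, the broadcasts it has received in the cycle, and its earlier solutions in the cycle. Under Assumption 4, the clients together store at least $(M-1-K)d$ numbers, whatever the server stores or computes.*

**Proof.** The proof of Lemma 5 shows that, at a fixed point, every client has a solve that returns $w^*$. Apply Lemma 6 with singleton groups, taking as $z$ the client states together with the $K$ broadcasts. ∎

## 4.3 Impact of Participation Strategies

The theorems and Algorithm 1 determine the least memory in each of the following scenarios. We assume $\tau\ge2$. The answers are the same under Assumptions 1–2 and under Assumptions 3–4.

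**Scenario 1: individual solves on full data.** Here $\tau=\tau^*=M$, however often each client is active.

**Scenario 2: individual solves with data splitting.** Client $m$ divides its data into $k_m$ shards, and each call uses one shard. The weighted shard losses take the place of the client losses, both in the objective and in the assumptions. Thus $\tau=\tau^*=\sum_mk_m$.

**Scenario 3: joint solves with common clients.** Each of the $K$ groups has a client that belongs to no other group. Giving these clients weight one in (3.1) shows that $\tau=\tau^*=K$, however many other clients are shared.

**Scenario 4: joint solves by freely chosen groups of size at most $s<M$.** Every choice has $\tau\ge\lceil\tau^*\rceil\ge\lceil M/s\rceil$, and a partition attains equality.

| Scenario | Least memory, in vectors |
|---|---|
| 1 | $M-1$ |
| 2 | $\sum_mk_m-1$ |
| 3 | $K-1$ |
| 4 | $\lceil M/s\rceil-1$ |

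Table 4.1: Least memory of an exact method.

# Chapter 5: Role of the Assumptions

**Unbounded curvature.** If an upper bound on the Hessians is known, gradient descent is stable and exact with one vector. Theorem 1 therefore describes the cost of using the same coefficients at every curvature. This example also shows why Theorem 2 must exclude gradient calls.

**Dimension.** For scalar quadratics with curvatures $a_m>0$, two solves compute
$$R_mv=\operatorname{prox}_{F_m}(v)-\operatorname{prox}_{F_m}(0)=\frac{v}{1+a_m}.$$
Consider the cycle
$$z^+=z-R_1\cdots R_M\sum_m\nabla F_m(z),$$
a factorization of the kind used in [9]. It multiplies the error by $1-\sum_ma_m/\prod_m(1+a_m)$, which lies in $(0,1)$. It is stable and exact with $q=1$, so Theorem 1 cannot be proved with scalar test problems.

**Repetition of one cycle.** Incremental proximal methods with diminishing steps converge under standard conditions while storing one vector [16]. Such time-varying methods lie outside both theorems.

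# Chapter 6: Conclusion

In the two models studied here, the memory of an exact method is bounded below by how well its groups cover the population, regardless of how often they are activated. For a given group size, no overlapping design needs less memory than a partition. When clients solve individually, the bound of $M-1$ vectors survives arbitrary repetition, and data splitting raises it by one vector per additional shard.

# Chapter 7: Future Scope

1) **The covering gap.** For general groups, Theorem 1 gives $\lceil\tau^*\rceil-1$, while Algorithm 1 uses $\tau-1$. For groups of size at most $s$, one has $\tau\le(1+\ln s)\tau^*$ [17]. We do not know whether gradient calls ever allow fewer than $\tau-1$ vectors.

2) **Quantitative bounds.** It remains to determine the trade-off between cycle length, speed and the range of stable curvatures when the memory is below the threshold.

# Appendix: Proofs of the Lemmas

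The following device passes from symmetric Hessians to general matrices. Put
$$R=\tfrac1{\sqrt2}\begin{pmatrix}I\\ \mathrm iI\end{pmatrix},\qquad Y^\sharp=RY\bar R^\top+\bar RY^\top R^\top\quad(Y\in\mathbb C^{d\times d}).$$
The matrix $Y^\sharp$ is complex symmetric. Since $R^\top R=0$ and $\bar R^\top R=I$, it is similar to $Y\oplus Y^\top$ through the fixed matrix $(R\ \ \bar R)$. Applying this to each member of a tuple gives

$$\Delta(\lambda,X^\sharp)=\Delta(\lambda,X)\,\Delta(\lambda,X^\top).\tag{A.1}$$

The same identity holds for $\Delta_1$.

**Proof of Lemma 1.** Fix $m$. Replace $X_m$ by $X_m+tuv^\top$, treating the entries of $X,u,v$ as indeterminates. We first show that $\Delta$ then has degree at most $r_m$ in $t$.

Take a positive definite tuple $A$ and real vectors $a,a'$, and add $t(aa^\top+a'a'^\top)$ to $A_m$. By (4.2) and (4.4), $\Delta=O(t^{2r_m})$ as $t\to+\infty$. The coefficients of higher powers of $t$ are therefore polynomials that vanish on an open set of real parameters. They must vanish for all complex symmetric $A$ and complex $a,a'$.

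The matrix $(uv^\top)^\sharp$ has the form $bb'^\top+b'b^\top$. This equals $aa^\top+a'a'^\top$ for $a=(b+b')/\sqrt2$ and $a'=\mathrm i(b-b')/\sqrt2$. So the left side of (A.1) has degree at most $2r_m$ in $t$. The two factors on the right differ only by a renaming of indeterminates, and hence each has degree at most $r_m$.

Next, take a composition series of the port space over $\mathbb C(\lambda)$, under the algebra generated by $H,\Pi_1,\dots,\Pi_M$. Each composition factor has a basis in which the induced $\Pi_l$ are coordinate projections. The determinant $\det(I-H[X])$ is the product of the corresponding determinants of the factors. Discard the factors on which $H$ acts as zero, and let $\bar H$ be the direct sum of the others. Then (4.3) holds for $\bar H$.

Degrees add under products. To prove $n_m\le r_m$, it therefore suffices to show that, for large $d$, each retained factor contributes degree at least the rank of $\Pi_m$ on that factor.

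Work on one retained factor, keeping the names $H$ and $\Pi_l$. The algebra they generate is finite-dimensional and has a faithful simple module, so it is simple. Since $H\ne0$, the ideal generated by $H$ contains the identity. Multiplying by $\Pi_m$ on both sides gives a finite expansion

$$\Pi_m=\sum_\omega\beta_\omega\,\Pi_m(H\Pi_{\omega_1})\cdots(H\Pi_{\omega_k})H\Pi_m\tag{A.2}$$

over possibly empty words $\omega=\omega_1\cdots\omega_k$ in $[M]$, with $\beta_\omega\in\mathbb C(\lambda)$.

Take a basis $e_\omega$ indexed by all words up to the greatest length in (A.2). Let $X_le_\omega=e_{l\omega}$, or $0$ if that word is too long. Put $u=e_\emptyset$ and $v=\sum_\omega\beta_\omega e_\omega$. Then $H[X]$ is nilpotent, and (A.2) says that
$$(\Pi_m\otimes v^\top)(I-H[X])^{-1}(H\Pi_m\otimes u)=\Pi_m.$$
Sylvester's determinant identity gives
$$\det\big(I-H[X]-tH\Pi_m\otimes uv^\top\big)=(1-t)^{\operatorname{rank}\Pi_m}.$$
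This specialization over $\mathbb C(\lambda)$ proves the required lower bound on the degree. Padding with zeros extends it to every larger $d$. ∎

**Proof of Lemma 2.** We use the following known theorem [14, Theorem 1.4]. Let $N_1,\dots,N_k$ be complex $n\times n$ matrices. Suppose there are no subspaces $V,W$ with $\dim W<\dim V$ and $N_iV\subseteq W$ for all $i$. Then $\sum_iN_i\otimes Y_i$ is invertible for some square matrices $Y_i$ of a common size.

Multiplying $I$ and $-\bar H$ by a power of $\lambda-1$ gives a representation (4.5) with $P,Q$ regular at $1$ and $\kappa$ rational. Every such representation has $\det P\neq0$, as setting $X=0$ shows. Choose one that minimizes the order of vanishing of $\det P$ at $1$.

Suppose all $P(1)\Pi_m$ and $Q(1)\Pi_m$ map a subspace $V$ into a subspace $W$ of smaller dimension. We may enlarge $V$ to $\bigoplus_m\Pi_mV$. After constant changes of basis that preserve the column labels, $V$ and $W$ are coordinate subspaces.

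In both $P$ and $Q$, divide the columns indexed by $V$ by $\lambda-1$, and multiply the rows indexed by $W$ by $\lambda-1$. All entries remain regular, because those in columns of $V$ and rows outside $W$ vanished at $1$. Equation (4.5) still holds with a new $\kappa$. However, the order of $\det P$ has fallen by $\dim V-\dim W>0$, a contradiction.

The cited theorem now gives matrices $Y_m,Y_m'$ of some size $d_0$ for which
$$\sum_m\big(P(1)\Pi_m\otimes Y_m+Q(1)\Pi_m\otimes Y_m'\big)$$
is invertible. After a small perturbation, every $Y_m$ is invertible too. Multiplying on the right by $\sum_m\Pi_m\otimes Y_m^{-1}$ shows that $\Delta_1(X)\ne0$ for $X_m=Y_m'Y_m^{-1}$. Direct sums give the same conclusion for multiples of $d_0$.

Finally, evaluate (4.5) at this $X$. The left side is a polynomial and the determinant on the right is nonzero at $1$, so $\kappa$ is regular there. ∎

**Proof of Lemma 3.** Work in dimension $2d$ with a positive definite tuple $A$. Set $b_1=b$ and $b_m=0$ for $m>1$. Then $w^*=-S^{-1}b$, where $S=\sum_m(I+A_m)$. Start the method at zero.

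For $\lambda>1$, form the Abel mean
$$\hat z=(\lambda-1)\sum_{i\ge0}\lambda^{-i-1}z^{(i)}$$
over the cycles $i$, and define $\hat x,\hat g,\hat w$ likewise. By (4.1),
$$\lambda\hat z=E\hat z+G\hat g,\qquad\hat x=B\hat z+L\hat g,\qquad\hat g_j=A_{m(j)}\hat x_j+b_{m(j)}.$$
The determinant of this system in $(\hat z,\hat x)$ is $\Delta(\lambda,A)$, which is nonzero by stability. Cramer's rule gives
$$\hat w=\frac{C(\lambda,A)b}{\Delta(\lambda,A)}$$
for a polynomial matrix $C$. By Assumption 2(b), $\hat w\to-S^{-1}b$ as $\lambda\downarrow1$.

Write $\kappa^{2d}=(\lambda-1)^\nu(\kappa_0+o(1))$ with $\kappa_0\ne0$. By (4.5),
$$(\lambda-1)^{-\nu}C(\lambda,A)\longrightarrow-\kappa_0\Delta_1(A)S^{-1}.$$
Since the limit exists, it is the coefficient $C_\nu(A)$ of $(\lambda-1)^\nu$ in $C$. Thus
$$S\,C_\nu(A)=-\kappa_0\Delta_1(A)I.$$
This polynomial identity extends to all complex symmetric tuples. It forces $\Delta_1(A)=0$ whenever $S$ is singular.

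Taking $A=X^\sharp$ shows that $\Delta_1(X)\Delta_1(X^\top)$ vanishes on $\mathcal Z$. The determinant is an irreducible polynomial, so $\mathcal Z$ is an irreducible hypersurface and one of the two factors vanishes on all of it. Since $\mathcal Z$ is invariant under transposition, the claim follows. ∎

**Proof of Lemma 4.** Take a multiple $d$ of $d_0$ with $d\ge n^2+n+2$.

*Step 1: a generic singular tuple.* Call $X$ *exceptional* if there are subspaces $\mathcal X_m\subseteq\mathcal U\subseteq\mathbb C^d$ with
$$X_m\mathcal X_m\subseteq\mathcal U\ \text{ for all }m,\qquad\dim\mathcal U<\sum_m\dim\mathcal X_m\le n.$$
Fix the dimensions $u=\dim\mathcal U$ and $a_m=\dim\mathcal X_m$, and put $a=\sum_ma_m$. The choices of subspaces form a variety of dimension
$$u(d-u)+\sum_ma_m(u-a_m)\le u(d-u)+n^2.$$
Each choice imposes $a(d-u)$ independent linear conditions on $X$. Since $u<a\le n$, the exceptional tuples lie in an algebraic set of codimension at least $d-n-n^2\ge2$.

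By Lemmas 2 and 3, $\mathcal Z$ is an irreducible component of $\{\Delta_1=0\}$. We can therefore choose $X\in\mathcal Z$ that is not exceptional, lies on no other component, and makes $S=\sum_m(I+X_m)$ have corank one. Let $x^\circ$ span $\ker S$.

Since $\Delta_1(X)=0$, there are $x_1,\dots,x_n\in\mathbb C^d$, not all zero, with

$$\sum_j\big(P_{ij}(1)x_j+Q_{ij}(1)g_j\big)=0\quad(i\in[n]),\qquad g_j=X_{m(j)}x_j.\tag{A.3}$$

Let $\mathcal X_m$ be the span of the $x_j$ with label $m$, and put $a_m=\dim\mathcal X_m$. Let $\mathcal U$ be the span of all $x_j$ and $g_j$. As $X$ is not exceptional,

$$\dim\mathcal U\ge\sum_ma_m.\tag{A.4}$$

*Step 2: $x^\circ$ lies in every $\mathcal X_m$.* Suppose $x^\circ\notin\mathcal X_m$. Choose a linear functional $\phi$ that vanishes on $\mathcal X_m$ and has $\phi(x^\circ)=1$. Choose a vector $b$ outside the range of $S$, and replace $X_m$ by $X_m+tb\phi$.

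Equation (A.3) is unchanged, so $\Delta_1$ still vanishes. For small $t$, the new tuple must then lie on $\mathcal Z$. But $S+tb\phi$ is invertible for $t\ne0$: a kernel vector $x$ would satisfy both $\phi(x)=0$ and $Sx=0$, and hence $x=0$. This is a contradiction.

*Step 3: counting solutions.* Consider the linear maps $\psi:\mathcal U\to\mathbb C^h$ with
$$\psi(x^\circ)=0,\qquad\psi(\mathcal X_m)\subseteq V_m^\perp,\qquad\psi(X_m\mathcal X_m)\subseteq V_m\quad\text{for all }m.$$
The first requirement imposes $h$ conditions. By Step 2, client $m$ adds at most
$$(a_m-1)v_m+a_m(h-v_m)=a_mh-v_m$$
further conditions. By (A.4), these maps form a space of dimension at least
$$h\dim\mathcal U-h-\sum_m(a_mh-v_m)\ \ge\ \sum_mv_m-h.$$

Applying $\psi$ to (A.3) gives the solution $\xi_j=\psi(x_j)$, $\eta_j=\psi(g_j)$ of (4.6) at $\lambda=1$. This assignment is injective because the $x_j$ and $g_j$ span $\mathcal U$. ∎

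**Proof of Lemma 5.** Let $z$ be a fixed point, so that its output is $w^*$. Suppose some client $m$ has $x_k\ne w^*$ for every $k$ with $c_{k,m}>0$.

Add to $F_m$ a small smooth bump whose support avoids these finitely many points and whose gradient at $w^*$ is nonzero. The losses remain in the class of Assumption 4. By induction on $k$, every solve returns the same point as before. Thus $z$ is still a fixed point with the same output, which is no longer the minimizer. This contradicts Assumption 4.

Hence the solves that return $w^*$ cover all clients. ∎

**Proof of Lemma 6.** Consider the losses
$$F_m(w)=\tfrac12\|w\|^2+\pi_m(w)e^{-\|w\|^2},$$
where each $\pi_m$ is a polynomial of degree at most $2N-1$. Collect all coefficients in $\theta\in\mathbb R^\ell$. For $\theta$ in a small ball, these losses belong to the class of Assumption 4.

At any $J\le N$ distinct points $\zeta_1,\dots,\zeta_J$, the affine map $\theta\mapsto(\nabla F_m(\zeta_j))_{m,j}$ is surjective. Indeed, adding
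$$\langle a,w-\zeta_j\rangle\prod_{j'\ne j}\|w-\zeta_{j'}\|^2$$
to $\pi_m$ changes $\nabla F_m(\zeta_j)$ by a nonzero multiple of $a$, and changes none of the other gradients.

A consensus state partitions the solves into $J$ classes according to the point returned, and one class covers all clients. There are finitely many such partitions, so fix one. In class $j$, choose a set $I_j$ of solves whose weight vectors form a basis for the span of the weight vectors of that class.

Each $I_j$ is nonempty. In the covering class, the supports of the basis vectors still cover $[M]$, so that basis has at least $\tau$ members. Hence
$$e:=d\sum_j|I_j|\ge(J+\tau-1)d.$$

Let $\zeta_j$ be the point returned by class $j$. By (4.7),

$$\sum_mc_{k,m}\nabla F_m(\zeta_j)=\frac{y_k-\zeta_j}{\gamma_k}\qquad(j\in[J],\ k\in I_j).\tag{A.5}$$

Regard $\omega=(z,\zeta_1,\dots,\zeta_J)$ as a free parameter in the open subset of $\mathbb R^{D+Jd}$ where the $\zeta_j$ are distinct. Then (A.5) is a system of $e$ independent affine equations in $\theta$, with coefficients locally Lipschitz in $\omega$.

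Near each $\omega$, we can solve for $e$ coordinates of $\theta$ as locally Lipschitz functions of $\omega$ and the other coordinates. The set of $\theta$ that satisfy (A.5) for some $\omega$ is therefore covered by countably many locally Lipschitz images of open sets of dimension
$$D+Jd+\ell-e\ \le\ \ell+D-(\tau-1)d\ <\ \ell.$$
It has Lebesgue measure zero. So almost every $\theta$ in the small ball gives losses with no consensus state. ∎
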